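# Local Dimensionality Reduction: a proof without probabilistic partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Johnson-Lindenstrauss lemma needs dimension of order $\epsilon^{-2}\log n$ to preserve all distances among $n$ Euclidean points. Bartal, Recht and Schulman showed that $O(\epsilon^{-2}\log k)$ dimensions suffice to preserve the distances that are short compared to the radius of a $k$-point neighborhood.

We give a short proof of their theorem, with all of its guarantees. Two explicit formulas turn the points into sparse vectors, and a single Gaussian matrix reduces the dimension. The only non-elementary result we quote is the symmetric Lovász Local Lemma, which is applied once. The proof also enlarges the range of near-isometry, from an $\Omega(\epsilon^{3/2}/\log k)$ fraction of the neighborhood radius to an $\Omega(\epsilon/\log k)$ fraction.

## 1 Introduction

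A basic way to handle high dimensional data is to map it to a space of lower dimension while changing its distances very little. The Johnson-Lindenstrauss lemma [13] does so for any $n$ points in Euclidean space, with distortion $1+\epsilon$ in dimension $O(\epsilon^{-2}\log n)$. Tasks such as nearest neighbor search and vector quantization mostly involve short distances, and for these one may hope for a dimension that does not depend on $n$. The main theorem of Bartal, Recht and Schulman [3, Theorem 1] provides such an embedding. The purpose of this paper is to prove that theorem simply.

### 1.1 Local Dimension Reduction

Abraham, Bartal and Neiman [1] introduced local embeddings. They asked whether the distances from each point to its $k$ nearest neighbors can be preserved within $1+\epsilon$ in dimension $O(\epsilon^{-2}\log k)$. For ultrametrics, a dimension logarithmic in $k$ is enough [2]. For general Euclidean sets Schechtman and Shraibman [18] gave a negative answer, and Jain and Tu [12] have recently proved related lower bounds for distances along a bounded degree graph. The theorem of [3] avoids these obstacles by asking for near-isometry only on a core of each neighborhood. Outside the core it keeps points separated, up to half the radius of the neighborhood.

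The proof in [3] rests on the locally padded, cardinality-based probabilistic partitions of [2]. Each cluster is mapped by random trigonometric functions, which require their own concentration analysis, and these maps are damped near the cluster boundaries. A second embedding is added for the farther neighbors. Four Local Lemma arguments hold the pieces together.

The closest later argument we know is that of Gottlieb and Krauthgamer [11]. They replace the trigonometric functions by Schoenberg's Gaussian transform followed by a Johnson-Lindenstrauss map. Their construction still uses padded partitions and damping, and it treats a single scale of a doubling set, in a dimension roughly quadratic in the doubling dimension.

### 1.2 Reduction to Sparse Vectors

A Gaussian matrix acts independently on vectors with disjoint supports. By the Local Lemma, the dimension needed to preserve the norms of a family of vectors therefore depends only on how many supports each support meets. So it is enough to represent the points by sparse vectors, in any dimension, and we do this deterministically. A point $x$ is sent to a tensor product $u(x)\otimes g(x)$. The vector $g(x)$ has small norm and records the short distances. The vector $u(x)$ is a slowly varying unit vector supported on the points near $x$. There are no clusters and hence no boundary cases, and one inequality gives the lower bound for both close and farther neighbors.

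The plan of truncating, localizing and applying the Local Lemma is that of [3], and our ingredients have earlier sources as well. Truncation by a positive definite kernel goes back to Schoenberg [20]; see also [15]. Our kernel is a mixture of Gaussians with a variable scale, of a kind used in spatial statistics [16, 19] and classical in hyperbolic geometry [9]. Steep weights that make the Lipschitz constant of a partition of unity logarithmic in its multiplicity come from Lipschitz extension theory [14, 5, 4]. Multiplying by such a partition of unity is a gluing method in coarse geometry [6], and is akin to covariance tapering [10]. Bounding the expansion of distant pairs through the norm of the embedding appears in [11]. Ryoo [17] recently combined bump functions, random vectors and the Local Lemma to embed snowflakes. What we contribute is the choice of $u$ and $g$, and the observation that their product yields the whole theorem.

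### 1.3 Structure of the Paper

Section 2 fixes notation and states the projection lemma for sparse vectors, whose routine proof is in Appendix A. The theorem is stated and proved in Section 3: we define $g$ in Section 3.1, define $u$ in Section 3.2, and combine them in Section 3.3. Section 4 covers other radius functions and infinite sets.

## 2 Preliminaries

Let $X\subset\mathbb R^U$ be a set of $n$ points, and let $2\le k\le n$. Write $B(x,r)=\{z\in X:\|x-z\|\le r\}$. Let $\Delta(x)>0$ be the least $r$ with $|B(x,r)|\ge k$, which is denoted $\Delta_k(x)$ in [3], and put $\Delta(x,y)=\max\{\Delta(x),\Delta(y)\}$. We use two properties of this function:

- **(P1)** $|\Delta(x)-\Delta(y)|\le\|x-y\|$ for all $x,y\in X$.
- **(P2)** For each $x\in X$, at most $k-1$ points $z\in X$ satisfy $\|x-z\|<\Delta(x)$.

The first follows from $B(x,r)\subseteq B(y,r+\|x-y\|)$, and the second from the minimality of $\Delta(x)$.

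Call $x$ and $y$ *neighbors* if $\|x-y\|\le\frac12\Delta(x,y)$. The relation is symmetric, and every point is its own neighbor.

**Claim 1.** *Every point has at most $k$ neighbors.*

*Proof.* Let $z$ maximize $\Delta$ among the neighbors of $x$. All neighbors of $x$, including $z$, lie within $\Delta(z)/2$ of $x$. Thus every neighbor $y$ has $\|y-z\|\le\Delta(z)$, with equality only if $y=2x-z$. Now apply (P2) at $z$. □

The *support* of a vector is the set of its nonzero coordinates. The next lemma is the usual proof of the Johnson-Lindenstrauss lemma, with the Local Lemma in place of the union bound. The details are in Appendix A.

**Lemma 2 (Projection of Sparse Vectors).** *Let $0<\epsilon\le1$. Let $V$ be a finite family of nonzero vectors in $\mathbb R^N$ such that the support of each member meets the supports of at most $m$ members, itself included. Then for $D=\lceil72\epsilon^{-2}\ln(2em)\rceil$ there is a linear map $L:\mathbb R^N\to\mathbb R^D$ with*

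$$(1+\epsilon)^{-1}\|v\|^2\le\|Lv\|^2\le\|v\|^2\qquad\text{for all }v\in V.$$

## 3 Local Dimension Reduction

Fix $0<\epsilon\le1$ and any $\tau$ with

$$0<\tau\le\frac{\sqrt\epsilon}{25\ln k}.$$

In particular $\tau<1/4$. Let $\Delta^*(x)=\tau\Delta(x)$ and $\Delta^*(x,y)=\tau\Delta(x,y)$.

**Theorem 1.** *There is a map $\Phi:X\to\mathbb R^D$, where $D=\lceil72\epsilon^{-2}\ln(4ek^2)\rceil=O(\epsilon^{-2}\log k)$, such that for all $x,y\in X$:*

*a.* $\|\Phi(x)-\Phi(y)\|\le(1+\epsilon)\|x-y\|$.

*b.*

$$\|\Phi(x)-\Phi(y)\|\ge\begin{cases}(1+\epsilon)^{-1}\|x-y\|&\text{if }\|x-y\|\le\sqrt\epsilon\,\Delta^*(x,y),\\[2pt] (1+\epsilon')^{-1}\|x-y\|&\text{if }\|x-y\|=\sqrt{\epsilon'}\,\Delta^*(x,y),\ \ \epsilon<\epsilon'\le1,\\[2pt] \frac12\Delta^*(x,y)&\text{if }\Delta^*(x,y)<\|x-y\|\le\frac12\Delta(x,y).\end{cases}$$

*c.* $\|\Phi(x)\|\le\Delta^*(x)$.

Taking $\tau=c_1\epsilon/\ln k$, for any constant $0<c_1\le1/25$, gives Theorem 1 of [3], with $\frac12$ in place of its $\frac18$. Taking $\tau$ as large as allowed extends the first case of (b) to all distances up to $\epsilon\Delta(x,y)/(25\ln k)$.

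As usual, $\epsilon$ is understood to be bounded; the analysis in [3] takes $\epsilon<1/2$. Some bound is necessary. For $\epsilon=\sqrt{\ln k}$, the statement applied to $k-1$ equidistant points and one very remote point would embed the former in constant dimension with distortion $O(\log k)$, which a volume comparison rules out.

In the proof, whenever a pair $x,y$ is under discussion we write $d=\|x-y\|$.

### 3.1 The Variable-Scale Truncation

We first move each point $x$ to the sphere of radius $\Delta^*(x)$, while nearly preserving the distances below that scale.

**Lemma 3.** *There is a map $g:X\to\mathbb R^n$ such that for all $x,y\in X$ we have $\|g(x)\|=\Delta^*(x)$, $\langle g(x),g(y)\rangle\ge0$, and*

$$\frac{d^2}{1+d^2/\Delta^*(x,y)^2}\le\|g(x)-g(y)\|^2\le(1+2\tau^2)\,d^2.$$

*Proof.* Put $a_x=\Delta^*(x)^2$ and

$$K(x,y)=\frac{2a_xa_y}{a_x+a_y+d^2}=2\int_0^\infty\big(a_xe^{-ta_x}\big)\big(a_ye^{-ta_y}\big)\,e^{-td^2}\,dt.$$

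For a standard Gaussian vector $\omega\in\mathbb R^U$ we have $e^{-td^2}=\mathbb E\,e^{i\sqrt{2t}\langle\omega,x-y\rangle}$. Hence, for any real numbers $c_x$,

$$\sum_{x,y}c_xc_yK(x,y)=2\int_0^\infty\mathbb E\,\Big|\sum_xc_xa_xe^{-ta_x}e^{i\sqrt{2t}\langle\omega,x\rangle}\Big|^2dt\ \ge\ 0.$$

So $K$ is the Gram matrix of some vectors $g(x)\in\mathbb R^n$. Its entries are positive, $K(x,x)=a_x$, and

$$\|g(x)-g(y)\|^2=a_x+a_y-2K(x,y)=\frac{(a_x+a_y)\,d^2+(a_x-a_y)^2}{a_x+a_y+d^2}.$$

For the lower bound, drop $(a_x-a_y)^2$ and use $a_x+a_y\ge\Delta^*(x,y)^2$. The upper bound holds because, by (P1),

$$(a_x-a_y)^2\le\tau^2d^2\big(\Delta^*(x)+\Delta^*(y)\big)^2\le2\tau^2d^2(a_x+a_y).\qquad\square$$

### 3.2 Localizing the Coordinates

Next we construct the sparse factor. Its coordinates are indexed by the points of $X$.

**Lemma 4.** *There are unit vectors $u(x)\in\mathbb R^X$ such that for all $x,y\in X$:*

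1. *If the supports of $u(x)$ and $u(y)$ meet, then $x$ and $y$ are neighbors.*
2. $\|u(x)-u(y)\|\le24\ln k\cdot d/\Delta(x,y)$.

*Proof.* For $x,z\in X$ define

$$h_z(x)=\max\Big\{0,\ 1-\frac{4\|x-z\|}{\Delta(x)}\Big\},\qquad w_z(x)=k^{h_z(x)}-1.$$

Let $w(x)=(w_z(x))_{z\in X}$. Since $\|w(x)\|\ge w_x(x)=k-1$, we may set $u(x)=w(x)/\|w(x)\|$. Its support consists of the points $z$ with $\|x-z\|<\Delta(x)/4$. This gives part 1, and by (P2) the support has at most $k-1$ points.

For part 2, assume $\Delta(x)=\Delta(x,y)$. The product $\Delta\cdot h_z=\max\{0,\Delta(\cdot)-4\|\cdot-z\|\}$ is $5$-Lipschitz by (P1), and $0\le h_z\le1$. Therefore

$$\Delta(x)\,|h_z(x)-h_z(y)|\le|\Delta(x)h_z(x)-\Delta(y)h_z(y)|+|\Delta(y)-\Delta(x)|\,h_z(y)\le6d.$$

Put $\delta=6\ln k\cdot d/\Delta(x)$. The mean value theorem for $t\mapsto k^t$ gives

$$|w_z(x)-w_z(y)|\le\delta\,\big(w_z(x)+w_z(y)+1\big).$$

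Let $p=\|w(x)\|$ and $q=\|w(y)\|$, and let $S$ be the union of the two supports. Then $\sqrt{|S|}\le|S|\le2(k-1)\le p+q$. Taking Euclidean norms over $z\in S$, we get

$$\|w(x)-w(y)\|\le\delta\big(p+q+\sqrt{|S|}\big)\le2\delta(p+q).$$

It remains to normalize, as in the Dunkl-Williams inequality [7]. The two summands in

$$w(x)-w(y)=\tfrac{p+q}2\big(u(x)-u(y)\big)+\tfrac{p-q}2\big(u(x)+u(y)\big)$$

are orthogonal, so the first has norm at most $2\delta(p+q)$. Thus $\|u(x)-u(y)\|\le4\delta$. □

### 3.3 Embedding All Neighbors

We now prove Theorem 1.

**The Embedding.** Define $f:X\to\mathbb R^{n^2}$ by

$$f(x)=u(x)\otimes g(x)=\bigoplus_{z\in X}u_z(x)\,g(x).$$

Then $\langle f(x),f(y)\rangle=\langle u(x),u(y)\rangle\langle g(x),g(y)\rangle$, and in particular $\|f(x)\|=\Delta^*(x)$. Since $\langle u(x),u(y)\rangle=1-\frac12\|u(x)-u(y)\|^2$, we have the identity

$$\|f(x)-f(y)\|^2=\|g(x)-g(y)\|^2+\langle g(x),g(y)\rangle\,\|u(x)-u(y)\|^2.$$

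Here $0\le\langle g(x),g(y)\rangle\le\tau^2\Delta(x,y)^2$, so by Lemma 4 the last term lies between $0$ and $(24\tau\ln k)^2d^2$. Also $2\tau^2+(24\tau\ln k)^2\le(25\tau\ln k)^2\le\epsilon$. Lemma 3 now gives, for all $x,y\in X$,

$$\frac{d^2}{1+d^2/\Delta^*(x,y)^2}\le\|f(x)-f(y)\|^2\le(1+\epsilon)\,d^2.\tag{1}$$

Let $V$ have one member for each unordered pair $\{x,y\}$ of neighbors: the vector $f(x)-f(y)$, with either sign, if $x\ne y$, and the vector $f(x)$ if $x=y$. These vectors are nonzero. Suppose that the supports of the members for $\{x,y\}$ and $\{x',y'\}$ meet. By part 1 of Lemma 4, one of $x',y'$ is a neighbor of $x$ or of $y$. Claim 1 leaves at most $2k$ choices for that point, and then at most $k$ for the other. So Lemma 2 applies with $m=2k^2$. Let $L$ be the map it provides, and set

$$\Phi=L\circ f.$$

**Embedding Analysis.** Property (c) holds because $\|Lf(x)\|\le\|f(x)\|=\Delta^*(x)$.

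For neighbors, property (a) follows from (1) and Lemma 2. For any other pair $\Delta(x,y)<2d$, so (c) gives

$$\|\Phi(x)-\Phi(y)\|\le2\tau\Delta(x,y)\le4\tau d\le d.$$

Since $\tau<1/2$, every pair that occurs in (b) is a pair of neighbors. Put $s=d^2/\Delta^*(x,y)^2$. By (1) and Lemma 2,

$$\|\Phi(x)-\Phi(y)\|\ge\frac{d}{\sqrt{(1+\epsilon)(1+s)}}.$$

The right side is at least $d/(1+\max\{\epsilon,s\})$, which proves the first two cases. If $s>1$ it is at least $d/\sqrt{2\cdot2s}=\frac12\Delta^*(x,y)$, which proves the third. □

## 4 Extending to Other Radii and Infinite Sets

The proof used only that $\Delta$ is positive and satisfies (P1) and (P2). Theorem 1 therefore holds for every such function on a finite Euclidean set. One example is $\min\{\Delta(x),R\}$ for a constant $R>0$. This is the variant from which the snowflake embedding of [3, Section 5] is derived.

The theorem also holds for an infinite discrete set $X$, with $\Delta(x)=\inf\{r:|B(x,r)|\ge k\}$. This function is positive and satisfies (P1) and (P2), and so does its restriction to any finite subset. By (c), we may look for $\Phi$ in the product, over $x\in X$, of the closed balls of radius $\Delta^*(x)$ about the origin of $\mathbb R^D$. This product is compact. Each requirement in (a) and (b) defines a closed subset of it, and the finite case shows that any finitely many of these subsets intersect. Hence all of them have a common point.

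## A Gaussian Projection Analysis

We prove Lemma 2 using the following form of the Local Lemma [8]. *Suppose that each of finitely many events has probability at most $1/(em)$, and is mutually independent of all but at most $m-1$ of the others. Then with positive probability none of them occurs.*

Let $G$ be a $D\times N$ matrix with independent $\mathcal N(0,1/D)$ entries, and let $\eta=\epsilon/3$. For $v\in V$, let $A_v$ be the event that $\|Gv\|^2/\|v\|^2\notin[1-\eta,1+\eta]$. This ratio is the mean of $D$ independent copies of $\gamma^2$, where $\gamma\sim\mathcal N(0,1)$. For $|\lambda|\le1/4$,

$$\mathbb E\,e^{\lambda(\gamma^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}.$$

Markov's inequality with $\lambda=\pm\eta/4$ gives the standard bound

$$\Pr[A_v]\le2e^{-D\eta^2/8}=2e^{-D\epsilon^2/72}\le\frac1{em}.$$

The event $A_v$ is determined by the columns of $G$ indexed by the support of $v$. It is therefore mutually independent of the events $A_{v'}$ for which the support of $v'$ is disjoint from that of $v$, and these are all but at most $m-1$ of the others. So there is a matrix $G$ for which no $A_v$ occurs. The map $L=G/\sqrt{1+\eta}$ is as required, because $(1-\eta)/(1+\eta)\ge(1+\epsilon)^{-1}$ for $\epsilon\le1$. □
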